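\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\hc}{\hat\chi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\bf Sustaining Quantum Synchronization: Long-Lived Limit Cycles of Noisy Qubits under Fast Swapping on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $n$ non-identical qubits whose master equation combines the swapping terms of quantum consensus with bounded few-body Hamiltonians and dissipators. The swapping graph is an expander, possibly of bounded degree. Depolarizing noise of any fixed positive strength acts on each qubit, and jointly on each interacting group of three or more. Averaging the few-body terms gives a nonlinear equation on the Bloch ball, which we assume to have an exponentially stable limit cycle. We prove that, above a swapping gain independent of $n$, a large network started from a product state in the basin follows this cycle without damping for a time proportional to $n$. During this time the reduced states are close in mean square, and the variance of the collective spin is $O((1+t)/n)$. After a logarithmic transient, every qubit is periodic with one common period, up to an error $O(\sqrt{t/n})$. No symmetry is assumed, and the differences among the qubits need not be small. The linear lifetime is optimal when interacting pairs also suffer joint noise. The proof rests on a bound, uniform in time, on the sensitivity of observables to the initial state.
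\end{abstract}

\section{Introduction}

The theory of classical networks explains how many imperfect oscillators come to keep a common time. Under strong diffusive coupling, identical nodes converge to one trajectory \cite{WC}, and non-identical nodes stay near a solution of an averaged, or \emph{blended}, equation \cite{PL,LS}. Oscillators with different natural frequencies can then lock to a single frequency, as in Kuramoto's model \cite{Kur}. On an expander, the coupling gain needed for this does not grow with the number of nodes.

Mazzarella \emph{et al.} \cite{MST} identified random swapping as the quantum counterpart of diffusive coupling. Shi, Dong, Petersen and Johansson \cite{SDPJ} cast it as a master equation. They proved that the reduced states approach a common trajectory when the Hamiltonian commutes with all permutations, and remarked that synchronization should be hard to obtain for non-identical qubits. The oscillation is indeed fragile: a generic diagonal Hamiltonian erases almost all coherences \cite{FSP}. Wen \emph{et al.} \cite{Wen} recently brought blended dynamics to these master equations, describing a given network at large gain. However, a finite network with depolarizing noise on every qubit relaxes to a steady state at any gain. The quantum version of the classical picture is therefore a question of scale. At a \emph{fixed} gain, does the common oscillation last longer as the network grows, and how much longer?

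In physics, a robust oscillation whose lifetime diverges with the system size is called a continuous time crystal \cite{Iem,Sol}. Rigorous quantum results rely mainly on an exact dynamical symmetry \cite{BBJ} or on all-to-all coupling. In the latter case, the general mean-field error bounds grow exponentially in time and so cover times of order $\log n$ \cite{CL}. For classical systems, times of order $n$ have been reached with all-to-all coupling \cite{LP}, and rotating states have been constructed for particular lattice models \cite{JK}. On a sparse quantum network, neighbors remain correlated as $n\to\infty$. The mean-field equation is then not exact, and numerical work shows that such correlations can destroy its limit cycles \cite{Owen}.

We answer the question for swapping on expanders, with bounded few-body dynamics and weak depolarizing noise (Assumptions \ref{a1}--\ref{a3}). The results are the following.
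\begin{itemize}
\item Every exponentially stable limit cycle of a nonlinear blended equation is sustained by a large network for a time $cn$, from product initial states in its basin. The required gain is independent of $n$. Every qubit locks to one common period, up to an error $O(\sqrt{t/n})$ (Theorem \ref{main}).
\item If interacting pairs also suffer joint noise, the oscillation cannot last longer than a constant multiple of $n$ (Theorem \ref{opt}).
\item On a compact part of the basin, the sensitivity of an evolved observable to the initial state is bounded uniformly in time and in $n$ (Theorem \ref{sens}). This estimate concerns the exact dynamics, and it replaces the exponentially growing mean-field bounds.
\end{itemize}
To our knowledge, no earlier theorem gives a diverging lifetime for a general class of sparse, non-identical quantum networks without symmetry.

Several ideas in the proof are borrowed. Fast stirring as a route to a mean-field equation goes back to \cite{DFL,DN}. The gradient estimates are of Bakry--\'Emery type \cite{BE}. Entropy production and the moving of particles along paths come from hydrodynamic limits \cite{GPV}, and powers of the random walk are used for a related comparison in \cite{AK}. The final recursion has the form of a Lasota--Yorke inequality \cite{LY}.

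Section \ref{s2} collects standard facts. Section \ref{s3} gives the model and defines sustained synchronization. Section \ref{s4} develops the sensitivity bound, and Section \ref{s5} derives the synchronization theorems and treats an example. Section \ref{s6} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{s2}

\subsection{Graphs and Swapping}

Let $\mathsf V=\{1,\dots,n\}$, and give each pair $e=\{i,j\}$ a weight $w_e=w_{ij}\ge0$. The Laplacian is $(\Delta y)_i=\sum_jw_{ij}(y_i-y_j)$, and $\lambda_2(\Delta)$ is its second smallest eigenvalue. Exchanging the ends of each $e$ at rate $w_e$ induces a symmetric Markov chain on the two-element subsets of $\mathsf V$, called the two-particle exclusion process.

\begin{lemma}[\cite{CLR}]\label{clr}
For $n\geq 3$, the two-particle exclusion process has spectral gap $\lambda_2(\Delta)$.
\end{lemma}

\subsection{Limit Cycles}

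Let $F$ be a smooth vector field on $\mathbb R^3$ with flow $\phi_t$. A non-constant periodic orbit $\cC$ is \emph{exponentially stable} if its two nontrivial Floquet multipliers lie in the open unit disc. We use two standard facts. The first comes from the asymptotic phase \cite{Guck}, whose gradient is the field $\vartheta$. The second follows from Gronwall's inequality.

\begin{lemma}\label{ode}
Let $\cK$ be a compact subset of the basin of an exponentially stable cycle $\cC$.

(i) There is a smooth $\vartheta:\mathbb R^3\to\mathbb R^3$ such that $D\phi_t-(F\circ\phi_t)\vartheta^{T}\to0$ uniformly on $\cK$ as $t\to\infty$.

(ii) For every $\eps>0$ there are $\eps',t_0>0$ with the following property. If $x(0)\in\cK$ and $|\dot x-F(x)|$ has integral at most $\eps'$ over every interval of length at most one, then $\operatorname{dist}(x(t),\cC)\le\eps$ for all $t\ge t_0$ at which the curve is defined.
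\end{lemma}

\subsection{Quantum Systems}

Let $\sigma_i=(\sigma_i^1,\sigma_i^2,\sigma_i^3)$ be the Pauli operators of qubit $i$, and let $m=n^{-1}\sum_i\sigma_i$ be the collective spin. For $x\in\mathbb R^3$ put $\varrho_x=(I+x\cdot\sigma)/2$, which is a state when $|x|\le1$. For a state $\rho$ we write
$$\rho(X)=\Tr(\rho X),\qquad \|X\|_\rho^2=\rho(X^\dag X).$$
For a family of operators, $\|\cdot\|_\rho^2$ is the sum over its entries. The operator norm, and the norm it induces on maps, are written $\|\cdot\|$.

With $U_{ij}$ the swapping operator, put $\tau_{ij}X=U_{ij}XU_{ij}$. The map $\cE_SX=2^{-|S|}\Tr_S(X)\otimes I_S$ completely depolarizes the qubits in $S$.

We work with observables. A Lindblad generator is a map
$$\mathcal AX=\imath[\mathsf H,X]+\sum_\mu\Big(V_\mu^\dag XV_\mu-\tfrac12\{V_\mu^\dag V_\mu,X\}\Big),\qquad \mathsf H=\mathsf H^\dag .$$
It satisfies $\Gamma_{\mathcal A}(X):=\mathcal A(X^\dag X)-X^\dag\mathcal AX-(\mathcal AX)^\dag X\ge0$. For a unital completely positive map $P$ and a Hermitian $Z$, Stinespring's theorem \cite{Pau} gives
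\begin{equation}\label{ks}
(PX)^\dag PX\le P(X^\dag X),\qquad \|P(ZX)-P(Z)P(X)\|\le\|P(Z^2)-P(Z)^2\|^{1/2}\|X\|.
\end{equation}

\section{The Network and Its Blended Equation}\label{s3}

\subsection{Dynamics}

The state of the network obeys $\dot\rho_t=\cL^*\rho_t$, where
\begin{equation}\label{me}
\cL=K\cS+\cR,\qquad \cS=\sum_ew_e(\tau_e-1),\qquad \cR=\sum_{S\subseteq\mathsf V,\ 1\le|S|\le q}\cR_S .
\end{equation}
Here $K\cS$ is the consensus generator of \cite{SDPJ} with gain $K\geq1$, and $\cR_S$ is a Lindblad generator acting on the qubits in $S$. We write $P_t=e^{t\cL}$ and $A_t=P_tA$. The Bloch vector of qubit $i$ is $x_i(t)=\rho_t(\sigma_i)$, and the network average is $\bar x(t)=\rho_t(m)$.

Fix $q$ and positive constants $\gamma,J,\kappa$.

\begin{assumption}[Expansion]\label{a1}
$\sum_jw_{ij}\le1$ for all $i$, and $\lambda_2(\Delta)\ge\gamma$.
\end{assumption}

\begin{assumption}[Bounded strength]\label{a2}
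There are numbers $J_S\ge\|\cR_S\|$ with $\sum_{S\ni i}J_S\le J$ for all $i$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
For every $i$, the map $\cR_{\{i\}}-\kappa(\cE_{\{i\}}-1)$ is a Lindblad generator. For every $S$ with $|S|\ge3$, so is $\cR_S-\kappa J_S(\cE_S-1)$.
\end{assumption}

\begin{remark}
The terms $\cR_S$ may all be different, and the sets $S$ need not be related to the swapping graph. The constant $\kappa$ may be arbitrarily small. For pairwise models, Assumption \ref{a3} asks only for single-qubit noise.
\end{remark}

\subsection{The Blended Equation}

The \emph{blended field} of the network is
$$F_{\rm net}(x)=\Tr\big(\varrho_x^{\otimes n}\,\cR m\big),\qquad x\in\mathbb R^3 .$$
It is the mean velocity of the Bloch vectors when all qubits are independent and in the state $\varrho_x$. It is a polynomial of degree at most $q$, so it can have limit cycles although (\ref{me}) is linear.

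\subsection{Objectives}

Fix a polynomial field $F$ of degree at most $q$ with an exponentially stable cycle $\cC$ of minimal period $T_0$. Fix also a nonempty compact set $\cK\subseteq\{|x|\le1\}$ in the basin of $\cC$. We call $\gamma,q,J,\kappa,F,\cC,\cK$ the \emph{data}.

An \emph{$\eta$-network} is a system (\ref{me}) that satisfies Assumptions \ref{a1}--\ref{a3} and for which all coefficients of $F_{\rm net}-F$ have modulus at most $\eta$. An initial state is \emph{admissible} if it is a product of single-qubit states, not necessarily equal, with $\bar x(0)\in\cK$.

\begin{definition}\label{def}
A network \emph{sustains} $\cC$ with accuracy $\eps$ and constants $t_0,c,C$ if there is a period $T_*$, with $|T_*-T_0|\le\eps$, such that the following hold for every admissible initial state.

(i) \emph{Synchronized oscillation.} For $t_0\le t\le cn$,
$$\frac1n\sum_i|x_i(t)-\bar x(t)|^2\le\eps^2,\qquad \operatorname{dist}(\bar x(t),\cC)\le\eps,\qquad |\dot{\bar x}(t)-F(\bar x(t))|\le\eps .$$

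(ii) \emph{Coherence.} For $0\le t\le cn$, we have $\|m-\bar x(t)\|_{\rho_t}^2\le C(1+t)/n$.

(iii) \emph{Frequency locking.} For $C\log n\le t\le cn$,
$$\max_i|x_i(t+T_*)-x_i(t)|\le C\sqrt{t/n}.$$
Moreover, if $x_i'$ comes from a second admissible initial state, then for each such $t$ there is a shift $\theta\in[-T_0,T_0]$ with $\max_i|x_i(t)-x_i'(t+\theta)|\le C\sqrt{t/n}$.
\end{definition}

Part (i) compares the network with the blended equation, which is only approximate at fixed gain. Part (iii) concerns the network's own orbit, and its errors vanish as $n\to\infty$ for $t=o(n)$.

\section{The Sensitivity of Observables}\label{s4}

From now on the network is an $\eta$-network. Constants $c,C>0$ depend only on the data and on auxiliary objects fixed in advance, such as a window length $L\ge2$. Constants $C_K$ may also depend on $K$. The symbol $o(1)$ denotes a number, or an operator measured in norm, that tends to zero as $K\to\infty$, $n\to\infty$ and $\eta\to0$ jointly. This convergence is uniform over networks, states and normalized observables. All statements are made for $K$ large, $\eta$ small and $n\ge n_0(K)$.

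The closure of $\bigcup_{t\ge0}\phi_t(\cK)$ is a compact subset of the basin. Fix smooth functions $\chi,\chi_1:\mathbb R^3\to[0,1]$ with $\chi^2+\chi_1^2=1$, such that $\chi=1$ near this set and $\chi$ has compact support in the basin. We take $L$ so large that $\phi_t(\supp\chi)$ lies in the interior of $\{\chi=1\}$ for all $t\ge L$. Finally, we cut $F$ off outside a large ball containing $\{|x|\le3\}$ and the forward orbit of $\supp\chi$. The flow is then defined everywhere.

\subsection{Gradients}

Put $\partial_i^aX=\cE_{\{i\}}(\sigma_i^aX)$, so that $X=\cE_{\{i\}}X+\sum_a\sigma_i^a\partial_i^aX$. These maps commute, and $\partial_i^a\partial_i^b=0$. Let $\nabla^kX$ be the family of all $\partial_{i_1}^{a_1}\cdots\partial_{i_k}^{a_k}X$. Let $\nabla_\perp^kX$ be the same family with its average over $i_1\in\mathsf V$ subtracted.

\begin{definition}
The \emph{sensitivity} and the \emph{transverse sensitivities} of $X$ are
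$$G(X)=\sqrt n\,\sup_\rho\|\nabla X\|_\rho,\qquad G_k^\perp(X)=\sqrt n\,\sup_\rho\|\nabla_\perp^kX\|_\rho .$$
Its \emph{collective gradient} is $\mathcal D^aX=\sum_i\partial_i^aX$.
\end{definition}

Thus $G(m^a)=1$, and $\|\mathcal D^aX\|\le G(X)\le\sqrt3\,n\|X\|$. The next lemma, proved in Appendix A, says that swapping and noise make an observable almost equally sensitive to all qubits.

\begin{lemma}\label{smooth}
Let $B$ be Hermitian with $G(B)\le1$.

(i) For $0\le t\le L$, we have $G(B_t)\le C$ and $\|P_t(B^2)-B_t^2\|\le C_K/n$.

(ii) For each fixed $k$, we have $G_k^\perp(B_t)=o(1)$ uniformly in $1\le t\le L$.

(iii) $\int_1^LP_{L-s}(K\cS B_s)\,ds=o(1)$.

(iv) For every state $\rho$ and $|x|\le1$, we have $|\rho(B_1)-\varrho_x^{\otimes n}(B_1)|\le C\|m-x\|_\rho+o(1)$.
\end{lemma}

\subsection{Classical Symbols}

The \emph{symbol} of $X$ is the function $y\mapsto\Tr\big((\varrho_{y_1}\otimes\dots\otimes\varrho_{y_n})X\big)$. It is affine in each $y_i\in\mathbb R^3$, and $\partial_i^a$ acts on it as a partial derivative.

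Let $\mathbb T$ be the vertex set of a regular tetrahedron inscribed in the sphere $|z|=3$. The operators $M_z=(I+z\cdot\sigma/3)/4$, $z\in\mathbb T$, form the tetrahedral measurement \cite{SIC}, and $\Tr(M_z\varrho_{z'})=\delta_{zz'}$. For a function $u$ on $\mathbb T^n$, the operator
$$\hat u=\sum_{z\in\mathbb T^n}u(z)\,M_{z_1}\otimes\dots\otimes M_{z_n}$$
is therefore the unique one whose symbol equals $u$ on $\mathbb T^n$. The map $u\mapsto\hat u$ is unital and completely positive.

We let $\cS$ and $\cR$ act on symbols through this bijection. Then $\tau_e$ exchanges two coordinates, so $\cS$ is the classical consensus generator on the $4^n$-node induced graph of \cite{SDPJ}. Also,
\begin{equation}\label{rates}
(\cR_Su)(z)=\sum_{z':\,z'=z\text{ off }S}r_S(z,z')\big(u(z')-u(z)\big),\qquad |r_S|\le CJ_S,
\end{equation}
with real coefficients that may be negative.

For $f$ on $\mathbb R^3$, the notation $\hat f$ refers to the function $f(\bar z)$, where $\bar z=n^{-1}\sum_iz_i$. The next three lemmas are proved in Appendices B, C and D.

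\begin{lemma}\label{calc}
(i) For fixed smooth $f,g$ and every $X$,
$$\|\hat f\hat g-\widehat{fg}\|\le\frac Cn,\qquad \|[\hat f,X]\|\le\frac Cn\sum_{i,a}\|\partial_i^aX\|\le\frac{C\,G(X)}{\sqrt n}.$$

(ii) If $f,g:\mathbb R^3\to[0,1]$ are fixed and have disjoint supports, then $\|\hat f^{1/2}\hat g^{1/2}\|\le Ce^{-cn}$.
\end{lemma}

\begin{lemma}\label{flow}
Let $O=n^{-1}\sum_SO_S$, where $O_S$ is Hermitian, acts on $S$, and has norm at most $CJ_S$. Let $b$ be the symbol of $O$, and put $\zeta(z)=|b(z)-b(\bar z,\dots,\bar z)|$. Fix $\delta>0$.

(i) On $\mathbb T^n$, we have $e^{t\cS}\zeta\le C(e^{-\gamma t/2}+\sqrt{t/n})$. Also, $P_t\hat\zeta=o(1)$ uniformly in $t\ge\delta$.

(ii) Suppose $b(x,\dots,x)=f(x)+o(1)$ on $\{|x|\le3\}$, for a fixed smooth real $f$. Then
$$P_t(OX)=\widehat{f\circ\phi_t}\;P_tX+o(1)\qquad\text{uniformly for }\delta\le t\le L,\ \|X\|\le1 .$$
\end{lemma}

\begin{lemma}\label{loc}
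(i) For every $X$ and $L\le t\le L+1$, we have $\|\hc P_t(X-\hc X\hc)\hc\|\le e^{-cn}\|X\|$.

(ii) For an admissible initial state and $0\le t\le n$, we have $\rho_t(I-\hc)\le e^{-cn}$.
\end{lemma}

\subsection{A Bound Uniform in Time}

Over one window, the collective gradient follows the linearization of the blended equation. The proof is in Appendix E.

\begin{lemma}\label{lin}
Let $B$ be Hermitian with $G(B)\le1$, and put $Z^b=P_{L-1}\mathcal D^bB_1$. Then
$$\mathcal D^aB_L=\sum_b\widehat{\partial_a\phi^b_{L-1}}\;Z^b+o(1),\qquad \cL B_L=\sum_b\widehat{F^b\circ\phi_{L-1}}\;Z^b+o(1).$$
\end{lemma}

The linearized flow contracts every direction except the one along the orbit. In that direction an error $o(1)$ per window could compound exponentially. The second identity prevents this. It identifies the neutral component with the exact time derivative, and $\|\cL A_t\|\le\|\cL A\|$ for all $t$. This gives the following theorem, proved in Appendix F.

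\begin{theorem}\label{sens}
There are $L,C,K_1,\eta_1>0$, depending only on the data and $\chi$, with the following property. For every $\eta_1$-network with $K\ge K_1$ and $n\ge n_0(K)$, every Hermitian $A$, and every $t\ge0$,
$$G(\hc A_t\hc)\le C\big(2^{-t/L}G(A)+\|A\|+\|\cL A\|\big).$$
\end{theorem}

We keep this value of $L$ in what follows.

\section{Sustained Quantum Synchronization}\label{s5}

\subsection{From Sensitivity to Synchronization}

An observable of bounded sensitivity gains variance $O(1/n)$ per unit time. Appendix G proves this in the following form.

\begin{lemma}\label{var}
Let $A$ be Hermitian, with $\|A\|\le1$ and $G(\hc A_s\hc)\le1$ for all $s\ge0$. For an admissible initial state and $0\le t\le n$,
$$\Var_{\rho_t}(\hc A\hc)\le C_K(1+t)/n .$$
\end{lemma}

We can now state the main result. Its proof is in Appendix H.

\begin{theorem}\label{main}
Fix the data and $\eps>0$. There are $K_0,\eta,t_0>0$, and for each $K\ge K_0$ there are $c_K,C_K,n_0>0$, such that every $\eta$-network with gain $K$ and $n\ge n_0$ qubits sustains $\cC$ with accuracy $\eps$ and constants $t_0,c_K,C_K$.
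\end{theorem}

\subsection{The Linear Lifetime Is Optimal}

\begin{theorem}\label{opt}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that $\cR_S-\kappa J_S(\cE_S-1)$ is a Lindblad generator also when $|S|=2$. Then, for all $K\ge1$, all initial states, all $i$ and all $t>0$,
$$|\dot x_i(t)|\le C\sqrt{Kn/t},\qquad C=C(q,J,\kappa).$$
\end{theorem}

The proof, a standard uniformization argument, is in Appendix I. For small $\eps$, Definition \ref{def}(i) forces $|\dot{\bar x}|\ge\frac12\min_{\cC}|F|>0$. Under the hypotheses of both theorems, the lifetime of the oscillation at fixed gain is therefore of order exactly $n$.

\subsection{Discussions}

Theorem \ref{main} constrains the local terms only through their size, their noise and their average. The oscillation thus survives every perturbation that respects Assumptions \ref{a2} and \ref{a3} and has small strength per qubit. This includes weak changes everywhere and changes of order one on a small fraction of the qubits.

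The theorem also transfers results about fully connected models to sparse ones. Placing the pair term of such a model on the edges of a regular expander, divided by the degree, leaves its mean-field equation unchanged. An exponentially stable cycle persists when sufficiently weak noise is added, and fast swapping then sustains it. For instance, this applies to the mean-field cycles reported in \cite{YZ} wherever they are exponentially stable.

\subsection{Example: A Quantum Kuramoto Network}

Take a $d$-regular graph with edge weights $1/d$ and $\lambda_2(\Delta)\ge\gamma$. Degree $d=3$ is allowed. Qubit $i$ has Hamiltonian $\omega_i\sigma_i^3/2$ and is depolarized at rate $\kappa_0>0$. The frequencies are arbitrary, subject to $|\omega_i|\le\Omega$ and a fixed mean $\bar\omega\ne0$.

For each $i$, choose a triple consisting of $i$ and two neighbors. Depolarize it jointly at rate $\kappa_0$. The state space of a triple is the sum of one spin-$\frac32$ space and two spin-$\frac12$ spaces. At rate $g$, apply the channel whose Kraus operators are the projection onto spin $\frac32$ and, in the standard angular momentum bases,
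$$\sum_{M=\pm1/2}\big|\tfrac32,M\big\rangle\big\langle\tfrac12,M;\mu\big|,\qquad \mu=1,2 .$$

On each spin-$\frac12$ space, $\varrho_x^{\otimes3}$ equals $\frac14(1-|x|^2)\varrho_x$. The spin raising operator has matrix element $1$ there, and matrix element $2$ between the middle levels of spin $\frac32$. Hence the channel increases the expectation of the triple's total $\sigma^a$ by $\frac12(1-|x|^2)x^a$ for $a=1,2$, and preserves it for $a=3$. With $s=x^1+\imath x^2$, the blended equation is
$$\dot s=\Big(\imath\bar\omega-4\kappa_0+\frac g2\big(1-|x|^2\big)\Big)s,\qquad \dot x^3=-4\kappa_0x^3 .$$

For $g>8\kappa_0$, the circle $x^3=0$, $|s|^2=1-8\kappa_0/g$ is a cycle that attracts every point with $s\ne0$. Its nontrivial Floquet exponents are $-4\kappa_0$ and $-(g-8\kappa_0)$. Theorems \ref{main} and \ref{opt} both apply, since $\cR$ has no pair terms. So at a sufficiently large gain independent of $n$, these qubits lock to one period close to $2\pi/|\bar\omega|$, and the oscillation lasts for a time of order $n$.

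\section{Conclusions}\label{s6}

On an expander, fast quantum consensus turns a stable cycle of the blended equation into a long-lived common oscillation of noisy, non-identical qubits. The gain does not grow with the network, and the lifetime grows linearly. The proof uses the uniform spectral gap in an essential way, so it does not cover finite-dimensional lattices. We have not estimated the threshold $K_0$. Its sharp dependence on the graph, and the case of switching graphs, are left open.

\section*{Appendices}

\subsection*{Appendix A. Proof of Lemma \ref{smooth}}

\noindent{\it Step 1: local expansions.} For $T\subseteq\mathsf V$, let $\partial_TX$ be the family of all $\prod_{i\in T}\partial_i^{a_i}X$. For a Pauli string $p$, let $\partial_p$ be the corresponding product of derivatives.

Let $S$ have bounded size. Write $X=\sum_ppX_p$, where $p$ runs over the Pauli strings on $S$ and $X_p=\cE_{S\setminus\supp p}\partial_pX$. Since $\cE_{\{j\}}=1-\sum_a\sigma_j^a\partial_j^a$, the difference $X_p-\partial_pX$ is a sum of terms $\pm p'\partial_{p''}X$ with $\supp p\subsetneq\supp p''\subseteq S$. Conversely, $\partial_pX$ is a sum of terms $p'X_{p''}$ with $\supp p\subseteq\supp p''$. Left multiplication by a Pauli string preserves $\|\cdot\|_\rho$.

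If a map $\Psi$ acts on $S$ and $\Psi I=0$, then $\Psi X=\sum_{p\ne I}\Psi(p)X_p$. Therefore
\begin{align}
\|\Psi X\|_\rho&\le C\|\Psi\|\sum_{\emptyset\ne T\subseteq S}\|\partial_TX\|_\rho,\label{l1}\\
\Big\|\Psi X-\sum_{i\in S,\,a}\Psi(\sigma_i^a)\partial_i^aX\Big\|_\rho&\le C\|\Psi\|\sum_{T\subseteq S,\,|T|\ge2}\|\partial_TX\|_\rho .\label{l2}
\end{align}
If $\Psi$ is a Lindblad generator, then $\Gamma_\Psi(X)=\sum_{p,p'\ne I}X_p^\dag\big(\Psi(pp')-p\Psi(p')-\Psi(p)p'\big)X_{p'}$, and so
\begin{equation}\label{l3}
\rho(\Gamma_\Psi(X))\le C\|\Psi\|\sum_{\emptyset\ne T\subseteq S}\|\partial_TX\|_\rho^2 .
\end{equation}
In the other direction,
$$\Gamma_{\cE_S-1}(X)=\sum_{p\ne I}X_p^\dag X_p+(X-\cE_SX)^\dag(X-\cE_SX).$$
Assumption \ref{a3} therefore gives
\begin{equation}\label{l4}
\rho(\Gamma_\cR(X))\ge cH_\rho(X),\qquad H_\rho(X):=\|\nabla X\|_\rho^2+\sum_SJ_S\sum_{\emptyset\ne T\subsetneq S}\|\partial_TX\|_\rho^2 .
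\end{equation}
For $|S|=2$ the sets $T$ here are singletons, which are controlled by the single-qubit noise and Assumption \ref{a2}.

\medskip\noindent{\it Step 2: an energy inequality.} Fix $t\le L$ and an arbitrary initial state. For $0\le s\le t$, put $\omega=\rho_{t-s}$ and $B^e=\tau_eB_s-B_s$. Define
$$N_k(s)=\|\nabla^kB_s\|_\omega^2,\qquad D_k(s)=\sum_ew_e\|\nabla^kB^e\|_\omega^2,\qquad H_k(s)=H_\omega(\nabla^kB_s).$$
Define $N_k^\perp,D_k^\perp,H_k^\perp$ in the same way with $\nabla_\perp^k$. A star denotes either version. Note that $H_k^\star\ge N_{k+1}^\star$. We claim that
\begin{equation}\label{energy}
\frac{d}{ds}N_k^\star+KD_k^\star+cH_k^\star\le C\sqrt{N_k^\star\,(N_1+\dots+N_k+H_k)} .
\end{equation}

Let $X=\nabla_\star^kB_s$. Then $\frac d{ds}N_k^\star=-\omega(\cL\sum X^\dag X)+2\operatorname{Re}\omega(\sum X^\dag\dot X)$, with sums over entries. The family $X^e=\nabla_\star^k\tau_eB_s$ is obtained from $X$ by applying $\tau_e$ to each entry and permuting the entries. The edge $e$ thus contributes
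$$Kw_e\Big(-\|X^e\|_\omega^2+\|X\|_\omega^2+2\operatorname{Re}\omega\big(\textstyle\sum X^\dag(X^e-X)\big)\Big)=-Kw_e\|X^e-X\|_\omega^2 .$$
By (\ref{l4}), the term $\cR$ contributes at most $-cH_k^\star+2\|X\|_\omega\|r\|_\omega$, where $r=\nabla^k\cR B_s-\cR\nabla^kB_s$.

It remains to bound $r$. For a set $U$ of $k$ sites, $[\partial_U,\cR_S]$ vanishes if $U\cap S=\emptyset$, and otherwise equals $[\partial_{U\cap S},\cR_S]\partial_{U\setminus S}$. By (\ref{l1}), Assumption \ref{a2} and Cauchy--Schwarz,
$$\|r\|_\omega^2\le C\sum_SJ_S\sum_{\emptyset\ne T\subseteq S}\ \sum_{U'\cap S=\emptyset,\ |U'|<k}\|\partial_{T\cup U'}B_s\|_\omega^2 .$$
The terms with $|T\cup U'|\le k$ sum to at most $C(N_1+\dots+N_k)$. In each other term, split $T$ into $T_1$ and $T_2$ with $|T_1\cup U'|=k$. Both parts are nonempty, so $T_2\subsetneq S$, and these terms sum to at most $CH_k$. This proves (\ref{energy}).

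\medskip\noindent{\it Step 3: proof of (i).} In the unprojected version of (\ref{energy}), the term $H_k$ on the right can be absorbed on the left. Since $N_1(0)\le1/n$, Gronwall's inequality gives
\begin{equation}\label{first}
\sup_{[0,t]}N_1+\int_0^t(KD_1+H_1)\,ds\le C/n .
\end{equation}
Taking $s=t$ gives $G(B_t)\le C$. Next,
$$P_t(B^2)-B_t^2=\int_0^tP_{t-s}\Gamma_\cL(B_s)\,ds .$$
By (\ref{l3}), $\omega(\Gamma_\cL(B_s))\le C_K(N_1+H_1)$. Together with (\ref{first}), this proves (i).

From now on let $t\ge1$. For fixed $k$ and $\delta\in(0,1]$, we have
\begin{equation}\label{higher}
\sup_{[\delta,t]}N_k+\int_\delta^t(KD_k+H_k)\,ds\le C_{k,\delta}/n .
\end{equation}
This follows by induction on $k$. Since $N_k\le H_{k-1}$, there is a time in $[\delta/2,\delta]$ at which $N_k\le C/n$. Apply (\ref{energy}) from that time on.

\medskip\noindent{\it Step 4: proof of (ii).} Let $Q=(I-\Delta/2)^\ell$, with $\ell$ so large that $\beta:=(1-\gamma/2)^\ell\le1/2$. This matrix is symmetric and stochastic, its nontrivial eigenvalues lie in $[0,\beta]$, and $Q_{ij}\le\beta+1/n$. With $g_i=(\partial_i^aB_s)_a$, its Poincar\'e inequality gives
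$$N_1^\perp\le\sum_{i,j}Q_{ij}\|g_i-g_j\|_\omega^2 .$$
For $i\ne j$, expanding $g_j$ at site $i$ gives
$$g_j^a-g_i^a=\partial_i^a(\tau_{ij}B_s-B_s)+\sum_b(\sigma_i^b-\sigma_j^b)\partial_i^b\partial_j^aB_s .$$

Given an $\ell$-step walk from $i$ to $j$, write $\tau_{ij}$ as a product of at most $2\ell$ swaps along its edges. By telescoping, the first term on the right is a sum of at most $2\ell$ terms $\Psi B^e$. Here $e$ is an edge of the walk, $\Psi$ acts on at most $\ell+1$ qubits, $\|\Psi\|\le1$, and $\Psi I=0$. Apply (\ref{l1}), average over the walk with transition matrix $I-\Delta/2$, and sum over its starting point. Each step uses the edge $e$ with total weight $w_e$. Hence
$$N_1^\perp\le C_\ell(D_1+\dots+D_{\ell+1})+C(\beta+1/n)N_2,$$
with $C$ independent of $\ell$. By (\ref{first}) and (\ref{higher}),
$$n\int_\delta^tN_1^\perp\,ds\le C_{\ell,\delta}/K+C(\beta+1/n).$$
Since $\ell$ is arbitrary, the left side is $o(1)$.

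Suppose now that $\int_\delta^tN_k^\perp=o(1)/n$ for every fixed $\delta$. Integrate (\ref{energy}) from a time in $[\delta/2,\delta]$ at which $N_k^\perp=o(1)/n$. Cauchy--Schwarz and (\ref{higher}) give
\begin{equation}\label{perp}
\sup_{[\delta,t]}N_k^\perp+\int_\delta^t(KD_k^\perp+H_k^\perp)\,ds=o(1)/n .
\end{equation}
Since $H_k^\perp\ge N_{k+1}^\perp$, induction gives (\ref{perp}) for all $k$. Taking $s=t$ proves (ii).

\medskip\noindent{\it Step 5: proof of (iii).} Take $t=L$. We have $B^e=(1-\cE_e)B^e$, so (\ref{l1}) bounds $\|B^e\|_\omega$ by boundedly many entries of $\nabla B^e$ and $\nabla^2B^e$. An entry of $\nabla^kB^e$ differs from the same entry of $\nabla^k_\perp B^e$ by at most $n^{-1/2}\|\nabla^kB^e\|_\omega$. Therefore
\begin{equation}\label{dir}
K\int_1^L\sum_ew_e\|B^e\|_\omega^2\,ds\le CK\int_1^L\Big(D_1^\perp+D_2^\perp+\frac{D_1+D_2}n\Big)ds=\frac{o(1)}n .
\end{equation}

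By continuity we may assume that $\rho_0$, and hence every $\rho_u$, is invertible. Let $\Ent$ be the von Neumann entropy and $\mathsf D$ the relative entropy. For a channel $\Phi$, monotonicity of $\mathsf D(\cdot\|\cdot)$ applied to the pair $(\rho,I)$ gives $\Ent(\Phi\rho)\ge\Ent(\rho)-\log\|\Phi I\|$; compare \cite{DKSW}. Since $\|\cR^*I\|\le Cn$, it follows that
$$\frac d{du}\Ent(\rho_u)\ge K\sum_ew_e\mathsf D(\tau_e\rho_u\|\rho_u)-Cn .$$
The entropy lies in $[0,n\log2]$, so
\begin{equation}\label{ent}
K\int_1^L\sum_ew_e\mathsf D(\tau_e\omega\|\omega)\,ds\le Cn .
\end{equation}

The operator $B^e$ is Hermitian and $\tau_eB^e=-B^e$. Thus $2\omega(B^e)=\Tr((\omega-\tau_e\omega)B^e)$ and $\|B^e\|_{\tau_e\omega}=\|B^e\|_\omega$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, we obtain
$$|\omega(B^e)|\le\|\sqrt\omega-\sqrt{\tau_e\omega}\|_2\,\|B^e\|_\omega\le\mathsf D(\tau_e\omega\|\omega)^{1/2}\|B^e\|_\omega .$$
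The last step uses the standard bound $\mathsf D(\omega'\|\omega)\ge-2\log\Tr(\sqrt{\omega'}\sqrt\omega)$. By (\ref{dir}), (\ref{ent}) and Cauchy--Schwarz, $\int_1^L|\rho_{L-s}(K\cS B_s)|\,ds=o(1)$. The operator in (iii) is Hermitian and $\rho_0$ is arbitrary, so (iii) follows.

\medskip\noindent{\it Step 6: proof of (iv).} Let $E_iX=\Tr_i(\varrho_xX)\otimes I_i$, with $\varrho_x$ acting on qubit $i$. Then $X-E_iX=(\sigma_i-x)\cdot\partial_iX$. The unital completely positive semigroup $R_u=\exp(u\sum_i(E_i-1))$ sends $B_1$ to $\varrho_x^{\otimes n}(B_1)I$ as $u\to\infty$. Since $\partial_iB_1$ acts trivially on qubit $i$,
$$-\frac d{du}R_uB_1=e^{-u}\Big((m-x)\cdot R_u\mathcal DB_1+\sum_i(\sigma_i-x)\cdot R_u(\nabla_\perp B_1)_i\Big).$$
By (\ref{ks}) and Cauchy--Schwarz, the expectation of the bracket has modulus at most $C\|m-x\|_\rho G(B_1)+CG_1^\perp(B_1)$. Integrate in $u$ and use (i) and (ii). \hfill$\square$

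\subsection*{Appendix B. Proof of Lemma \ref{calc}}

Only the values on $\{|x|\le3\}$ matter, so we may assume that $f$ and $g$ have compact support.

(i) The function $e^{\imath\xi\cdot x}$ corresponds to $a(\xi/n)^{\otimes n}$, where $a(\xi)=\sum_ze^{\imath\xi\cdot z}M_z$. We have $\|a(\xi)\|\le1$ and $\|a(\xi)-I\|\le3|\xi|$. Moreover,
$$a(\xi+\xi')-a(\xi)a(\xi')=\sum_z(e^{\imath\xi\cdot z}-1)(e^{\imath\xi'\cdot z}-1)M_z-(a(\xi)-I)(a(\xi')-I)$$
has norm at most $18|\xi||\xi'|$. Telescoping over the $n$ factors gives the two estimates for exponentials, with constants $18|\xi||\xi'|$ and $C|\xi|$. Fourier inversion gives them for $f$ and $g$. Finally, $\|\partial_i^aX\|\le G(X)/\sqrt n$.

(ii) For $X,Y\ge0$, the quantity $\|X^{1/2}Y^{1/2}\|^2$ is monotone and subadditive in each argument. After cutting the supports into finitely many small pieces, we may thus assume that $v\cdot x\le b$ on $\supp f$ and $v\cdot x\ge b+d$ on $\supp g$, where $|v|=1$ and $d>0$. For $\lambda>0$, put
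$$a_\pm=\sum_ze^{\pm\lambda v\cdot z}M_z=I\pm\lambda v\cdot\sigma+O(\lambda^2).$$
Then $\hat f\le e^{\lambda nb}a_-^{\otimes n}$ and $\hat g\le e^{-\lambda n(b+d)}a_+^{\otimes n}$. Hence $\|\hat f^{1/2}\hat g^{1/2}\|^2\le e^{-\lambda dn+C\lambda^2n}$. Take $\lambda$ small. \hfill$\square$

\subsection*{Appendix C. Proof of Lemma \ref{flow}}

(i) Call a function on $\mathbb T^n$ \emph{regular} if changing one coordinate changes it by at most $C/n$. Both $b$ and $\zeta$ are bounded and regular. The map $e^{s\cS}$ averages over permutations, so it preserves regularity with the same constant.

We may assume $t\le n$. With $b_s=e^{s\cS}b$, regularity gives
\begin{equation}\label{cvar}
e^{t\cS}(b^2)-b_t^2=\int_0^te^{(t-s)\cS}\sum_ew_e(\tau_eb_s-b_s)^2\,ds\le Ct/n .
\end{equation}

To estimate $b_t(z)$, put $y(s)=e^{-(t-s)\Delta}z$, so that $|y_i(s)|\le3$. Since $b_s$ is affine in each variable, the effect of a swap is given exactly by its second-order Taylor expansion. The first-order terms cancel against $\dot y=\Delta y$, and
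$$\frac d{ds}b_s(y(s))=-\sum_{\{i,j\}}w_{ij}\sum_{a,a'}(y_i^a-y_j^a)(y_i^{a'}-y_j^{a'})\,\partial_i^a\partial_j^{a'}b_s(y(s)).$$
Let $\mu_0(e)=\sum_{S\supseteq e}J_S$, and let $\mu_s$ be its evolution under the two-particle exclusion process. A permuted copy of $O_S$ contributes to $\partial_i\partial_jb_s$ only if its support contains $i$ and $j$. So $|\partial_i^a\partial_j^{a'}b_s|\le C\mu_s(\{i,j\})/n$.

For $s\le t/2$, use $\mu_s\le J$ and $\sum_i|y_i(s)-\bar z|^2\le9ne^{-2\gamma(t-s)}$. The derivative is then at most $Ce^{-2\gamma(t-s)}$ in modulus.

For $s\ge t/2$, note that $w$ and $\mu_0$ have $\ell^1$ norms at most $Cn$ and $\ell^2$ norms at most $C\sqrt n$. Lemma \ref{clr} gives $\sum_ew_e\mu_s(e)\le C(1+ne^{-\gamma s})$. The derivative is then at most $C(1/n+e^{-\gamma s})$ in modulus.

Finally, $|b(y(0))-b(\bar z,\dots,\bar z)|\le\frac Cn\sum_i|y_i(0)-\bar z|\le Ce^{-\gamma t}$. Altogether,
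$$|b_t(z)-b(\bar z,\dots,\bar z)|\le C(e^{-\gamma t/2}+t/n).$$
Swaps preserve $\bar z$, so this and (\ref{cvar}) prove the first assertion.

By (\ref{rates}), $|\cR u|\le C$ for regular $u$. Duhamel's formula therefore gives $\|P_{r/K}\hat\zeta-e^{r\cS}\hat\zeta\|\le Cr/K$. Since $P_t$ is a contraction,
$$\|P_t\hat\zeta\|\le C\big(e^{-\gamma r/2}+\sqrt{r/n}+r/K\big)\qquad\text{for }t\ge r/K .$$
As $r$ is arbitrary, this proves the second assertion.

(ii) Let $\zeta_*$ be the sum of the three functions $\zeta$ belonging to $O=\cR m^a$, $a=1,2,3$. For smooth real $g$, Taylor expansion in (\ref{rates}) gives
\begin{equation}\label{drift}
\big|\cR[g(\bar z)]-(Dg\,F)(\bar z)\big|\le C_g\,(\zeta_*+\eta+1/n),
\end{equation}
where $C_g$ depends on $g$ through its $C^2$ norm on $\{|x|\le3\}$. Also $\cS\hat g=0$.

Differentiate $P_{t-s}\widehat{f\circ\phi_s}$ in $s$. By (\ref{drift}), positivity and part (i), we get $P_t\hat f=\widehat{f\circ\phi_t}+o(1)$. The same holds for $f^2$, so Lemma \ref{calc} gives $P_t(\hat f^2)-(P_t\hat f)^2=o(1)$. By (\ref{ks}),
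$$P_t(\hat fX)=\widehat{f\circ\phi_t}\,P_tX+o(1).$$
Lastly, $(O-\hat f)^2\le C\hat\zeta+o(1)$. Hence $P_t((O-\hat f)X)=o(1)$ for $t\ge\delta$, by (\ref{ks}) and part (i). \hfill$\square$

\subsection*{Appendix D. Proof of Lemma \ref{loc}}

{\it Claim.} Let $\psi:\mathbb R^3\to[0,1]$ have compact support. Suppose that $\phi_t(\supp\psi)$ lies in the interior of $\{\chi=1\}$ for all $t$ in a compact interval $\mathcal I\subset[0,\infty)$. Then
\begin{equation}\label{ld}
\|\hat\psi\,P_t(I-\hc)\,\hat\psi\|\le e^{-cn},\qquad t\in\mathcal I .
\end{equation}

Choose a compact neighborhood $U$ of $\supp\psi$ with the same property. Choose a smooth $W:\mathbb R^3\to[-1,0]$ that equals $-1$ on $\bigcup_{t\in\mathcal I}\phi_t(U)$ and vanishes where $\chi<1$. Put $W_s=W\circ\phi_{t-s}$, and let $C_W$ be a constant valid in (\ref{drift}) for all these functions. For $1\le r\le\sqrt K$ and $0<\theta\le1$, define
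$$\xi=\int_0^re^{s\cS}\zeta_*\,ds,\qquad u_s(z)=\exp\Big[\theta n\Big(W_s(\bar z)+\frac{C_W}K\xi(z)\Big)\Big].$$
Then $0\le\xi\le Cr$, the function $\xi/r$ is regular, and $\cS\xi=e^{r\cS}\zeta_*-\zeta_*$.

A move in (\ref{rates}) changes the exponent by $O(\theta)$, and a swap changes it by $O(\theta r/K)$. Expanding the exponential to second order and using (\ref{drift}), we find
\begin{align*}
(\partial_s+\cR)u_s&\le\theta n\,u_s\big[C_W\zeta_*+C(\eta+1/n+r/K+\theta)\big],\\
K\cS u_s&\le\theta n\,u_s\big[C_W(e^{r\cS}\zeta_*-\zeta_*)+C\theta r^2/K\big].
\end{align*}
The terms $C_W\zeta_*$ cancel in the sum. Fix $r$ large and $\theta$ small. By Lemma \ref{flow}(i), the remaining terms in the brackets are then as small as we wish, for large $K,n$ and small $\eta$.

Positivity and Gronwall's inequality, applied to $P_s\hat u_s$, now give
$$P_t(I-\hc)\le P_t\hat u_t\le e^{\theta n/2}\,\widehat{e^{\theta nW\circ\phi_t}}\le e^{-\theta n/2}I+e^{\theta n/2}\,\widehat{1_{U^c}} .$$
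Lemma \ref{calc}(ii) gives $\|\hat\psi\,\widehat{1_{U^c}}\,\hat\psi\|\le Ce^{-c_1n}$, with $c_1$ independent of $\theta$. Taking $\theta\le c_1$ proves the claim.

(i) Use (\ref{ld}) with $\psi=\chi$ and $\mathcal I=[L,L+1]$. By (\ref{ks}), $\|P_t(X(I-\hc))\hc\|\le e^{-cn/2}\|X\|$ for every $X$. Apply this bound and its adjoint to the two terms of
$$X-\hc X\hc=\hc X(I-\hc)+(I-\hc)X .$$

(ii) By (\ref{ld}) and the triangle inequality for $\|\cdot\|_{\rho_s}$,
\begin{equation}\label{iter}
\rho_{s+t}(I-\hc)^{1/2}\le e^{-cn/2}+\rho_s(I-\hat\psi)^{1/2},\qquad t\in\mathcal I .
\end{equation}
First take $s=0$ and $\mathcal I=[0,L]$, with $\psi=1$ near $\cK$ and supported sufficiently close to $\cK$. In a product state, the measurement outcomes $z_i$ are independent with means $x_i(0)$. Hoeffding's inequality thus gives $\rho_0(I-\hat\psi)\le e^{-cn}$. Then apply (\ref{iter}) at most $n$ times with $\psi=\chi$ and $t=L$, and decrease $c$. \hfill$\square$

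\subsection*{Appendix E. Proof of Lemma \ref{lin}}

Put $Y_s^b=\mathcal D^bB_s$, so that $\|Y_s^b\|\le C$. Let $\Psi=\sum_S\Psi_S$, where $\Psi_S$ acts on $S$, $\Psi_SI=0$ and $\|\Psi_S\|\le CJ_S$. We first show that
\begin{equation}\label{repl}
\Psi B_s=\sum_b(\Psi m^b)\,Y_s^b+o(1),\qquad 1\le s\le L .
\end{equation}

Apply (\ref{l2}) to each $\Psi_S$, and write $\partial_i^bB_s=Y_s^b/n+(\nabla_\perp B_s)_i^b$. The terms $Y_s^b/n$ give the main term. Suppose $T$ contains two distinct sites $i,j$. Since $\partial_j\partial_j=0$,
$$\partial_{T\setminus\{i\}}\partial_i^bB_s=\partial_{T\setminus\{i\}}\big((\nabla_\perp B_s)_i^b-(\nabla_\perp B_s)_j^b\big).$$
So every error term is bounded by $CJ_S$ times an entry of some $\nabla_\perp^kB_s$, $k\le q$, with all its sites in $S$. By Assumption \ref{a2} and Cauchy--Schwarz, the total error is at most $C\sum_{k\le q}G_k^\perp(B_s)$. Lemma \ref{smooth}(ii) gives (\ref{repl}).

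The map $\mathcal D^a$ commutes with $\cS$. Hence $Z_s^a:=P_{L-s}Y_s^a$ satisfies $\dot Z_s^a=P_{L-s}[\mathcal D^a,\cR]B_s$. The symbol of $[\mathcal D^a,\cR]m^b=\mathcal D^a\cR m^b$ at $(x,\dots,x)$ is $\partial_aF_{\rm net}^b(x)$. By (\ref{repl}) and Lemma \ref{flow}(ii),
\begin{align}
\dot Z_s^a&=\sum_b\widehat{(\partial_aF^b)\circ\phi_{L-s}}\;Z_s^b+\text{error},\label{z1}\\
P_{L-s}\cR B_s&=\sum_b\widehat{F^b\circ\phi_{L-s}}\;Z_s^b+\text{error}.\label{z2}
\end{align}
The errors are bounded on $[1,L]$, and are $o(1)$ on $[1,L-\delta]$ for each $\delta>0$. Their norms therefore have integral $o(1)$.

Let $v_u(x)$ be a smooth solution of the variational equation $\partial_uv_u=(DF\circ\phi_u)v_u$. By (\ref{z1}) and Lemma \ref{calc}(i),
\begin{equation}\label{cons}
\hat v_{L-s}\cdot Z_s=\hat v_{L-1}\cdot Z_1+o(1),\qquad 1\le s\le L .
\end{equation}
Taking $v_u=\partial_a\phi_u$ and $s=L$ gives the first identity. For the second, write
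$$(L-1)\cL B_L=\int_1^LP_{L-s}(K\cS B_s+\cR B_s)\,ds .$$
Now use Lemma \ref{smooth}(iii), then (\ref{z2}), then (\ref{cons}) with $v_u=F\circ\phi_u$. \hfill$\square$

\subsection*{Appendix F. Proof of Theorem \ref{sens}}

\noindent{\it Step 1: a product rule.} We have
$$[\sigma_i^a,X]=\sum_b[\sigma_i^a,\sigma_i^b]\,\partial_i^bX,\qquad \sigma_i^a[\sigma_i^a,X]=2\sum_{b\ne a}\sigma_i^b\partial_i^bX .$$
So replacing $\nabla X$ by the family of commutators $[\sigma_i^a,X]$ changes $G(X)$ by at most an absolute factor. Apply the Leibniz rule to $[\sigma_i^a,\hc X\hc]$, and split $\partial_i^bX$ into $\mathcal D^bX/n$ and its transverse part. Since $\|[\sigma_i^a,\hc]\|\le C/n$ and $\|\mathcal D^bX\|\le n\|X\|$, we get
\begin{equation}\label{prod}
G(\hc X\hc)\le C_1\Big(G_1^\perp(X)+\max_a\|\hc(\mathcal D^aX)\hc\|+\|X\|\Big),
\end{equation}
where $C_1$ depends only on $\chi$.

\medskip\noindent{\it Step 2: one window.} Apply Lemma \ref{ode}(i) to $\supp\chi$. Then
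$$\delta_L:=\sup\big|\chi\,\big(D\phi_{L-1}-(F\circ\phi_{L-1})\vartheta^T\big)\big|\longrightarrow0\qquad\text{as }L\to\infty .$$
Let $B$ be Hermitian with $G(B)\le1$. In Lemma \ref{lin}, $\|Z^b\|\le G(B_1)$, which is bounded independently of $L$. The two identities of that lemma and Lemma \ref{calc}(i) give
$$\|\hc\,\mathcal D^aB_L-\hat\vartheta^a\,\hc\,\cL B_L\|\le C_2\delta_L+o(1),$$
with $C_2$ independent of $L$.

Fix $L$ so that $C_1C_2\delta_L\le1/4$. Then take $K,n$ large and $\eta$ small. By (\ref{prod}), Lemma \ref{smooth}(ii) and homogeneity, every Hermitian $B$ satisfies
\begin{equation}\label{window}
G(\hc B_L\hc)\le\tfrac12G(B)+C\|\hc(\cL B_L)\hc\|+C\|B\| .
\end{equation}

\medskip\noindent{\it Step 3: iteration.} Put $X(t)=\hc A_t\hc$ and $R(s)=\hc P_s(A_t-X(t))\hc$. By Lemma \ref{loc}(i), $\|R(s)\|\le e^{-cn}\|A\|$ on $[L,L+1]$. Also $\|R''(s)\|\le C(Kn)^2\|A\|$. A difference quotient with step $e^{-cn/2}$ shows that $\|R'(L)\|\le\|A\|$ for $n\ge n_0(K)$. Moreover, $G(R(L))\le\sqrt3\,n\|R(L)\|\le\|A\|$.

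For $B=X(t)$, we have
$$X(t+L)=\hc B_L\hc+R(L),\qquad \hc(\cL B_L)\hc=\hc(P_{t+L}\cL A)\hc-R'(L).$$
Hence (\ref{window}) gives
$$G(X(t+L))\le\tfrac12G(X(t))+C(\|A\|+\|\cL A\|).$$
For $t\le L$, (\ref{prod}) and Lemma \ref{smooth}(i) give $G(X(t))\le C(G(A)+\|A\|)$. The theorem follows by induction. \hfill$\square$

\subsection*{Appendix G. Proof of Lemma \ref{var}}

Write $t=jL+u$ with $0\le u<L$. Put $X_k=\hc A_{kL}\hc$ and $a_k=\rho_{t-kL}(X_k^2)$.

For $k<j$, let $Y=P_LX_k$ and $\omega=\rho_{t-(k+1)L}$. Lemma \ref{smooth}(i) gives $G(Y)\le C$ and $a_k\le\|Y\|_\omega^2+C_K/n$. Since $\hc^2+\hc_1^2=I+O(1/n)$,
$$\|Y\|_\omega^2\le\|\hc Y\|_\omega^2+\|\hc_1Y\|_\omega^2+C/n .$$
By Lemma \ref{loc}, $\|\hc Y\|_\omega^2=a_{k+1}+O(e^{-cn})$. Also $\hc_1^2\le2(I-\hc)$, so Lemmas \ref{calc}(i) and \ref{loc}(ii) give
$$\|\hc_1Y\|_\omega\le\|[\hc_1,Y]\|+\|\hc_1\|_\omega\le C/\sqrt n .$$
Thus $a_k\le a_{k+1}+C_K/n$.

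For the last piece, let $Y=P_uX_j$. Again $G(Y)\le C$ and $a_j\le\rho_0(Y^2)+C_K/n$. Since $\rho_0$ is a product state, the maps $E_iX=\Tr_i(\varrho_{x_i(0)}X)\otimes I_i$ are commuting orthogonal projections for $\|\cdot\|_{\rho_0}$. This gives the Efron--Stein bound
$$\Var_{\rho_0}(Y)\le\sum_i\|Y-E_iY\|_{\rho_0}^2\le C\,G(Y)^2/n .$$
Finally, by Lemma \ref{loc}(ii), both $\rho_0(Y)$ and $\rho_t(X_0)$ equal $\rho_t(A)+O(e^{-cn})$. Summing the estimates gives $a_0\le\rho_t(X_0)^2+C_K(1+t)/n$. \hfill$\square$

\subsection*{Appendix H. Proof of Theorem \ref{main}}

We verify the three parts of Definition \ref{def}. We may decrease $\eps$ freely.

\medskip\noindent{\it Coherence.} We have $G(m^a)=1$ and $\|\cL m^a\|\le J$. By Theorem \ref{sens}, Lemma \ref{var} applies to a constant multiple of $m^a$. Lemmas \ref{calc}(i) and \ref{loc}(ii) give $\|m^a-\hc m^a\hc\|_{\rho_t}\le C/n$. This proves (ii) for all $t\le n$.

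\medskip\noindent{\it Synchronized oscillation.} The Bloch vectors satisfy $\dot x_i=-K(\Delta x)_i+\rho_t(\cR\sigma_i)$, and the last term has length at most $\sqrt3J$. Hence
$$\Big(\frac1n\sum_i|x_i-\bar x|^2\Big)^{1/2}\le e^{-K\gamma t}+\frac{\sqrt3J}{K\gamma}.$$
Next, $\dot{\bar x}=\rho_t(\cR m)$ is bounded. Passing to symbols and using Lemma \ref{calc}(i),
$$|\dot{\bar x}-F(\bar x)|\le\rho_t(\hat\zeta_*)+C\eta+C\big(\|m-\bar x\|_{\rho_t}^2+1/n\big)^{1/2}.$$
For $\delta\le t\le n$, the right side is at most $o(1)+C_K\sqrt{(1+t)/n}$. Choose $\delta$ small, then $K$ large and $\eta$ small, then $c_K$ small, and finally $n$ large. Lemma \ref{ode}(ii) gives (i) on $[t_0,3c_Kn]$. We may also assume that $\|m-\bar x\|_{\rho_t}\le\eps$ there.

\medskip\noindent{\it Frequency locking.} By (i), the point of $\cC$ nearest to $\bar x(t)$ moves along $\cC$ at $1+O(\eps)$ times the speed of the flow. Fix a small transversal disc meeting $\cC$ only at its center. Then $\bar x$ crosses the disc at intervals $T_0+O(\eps)$, with normal speed bounded below.

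Fix $h\le\min(1,T_0/10)$ so small that the direction of $F$ turns by less than $\pi/4$ along any arc of $\cC$ of duration $2h$. Put $t_1=L\log_2n$. Since $G(A)\le\sqrt3\,n\|A\|$, Theorem \ref{sens} gives
\begin{equation}\label{late}
G(\hc A_t\hc)\le C(\|A\|+\|\cL A\|)\qquad\text{for all Hermitian }A\text{ and }t\ge t_1 .
\end{equation}

\noindent{\it Claim.} Let $r,r'\in[3t_1,2c_Kn]$ be crossing times of two trajectories $\rho,\rho'$ with admissible initial states. Put $v=\sqrt{\max(r,r')/n}$. Then
\begin{equation}\label{claim}
\max_i|x_i(r+u)-x_i'(r'+u)|\le C_Kv,\qquad 0\le u\le3T_0 .
\end{equation}

We prove the claim in three steps. The idea is that short time averages of the two trajectories overlap as quantum states, and overlapping states of small variance have nearly equal means.

\medskip\noindent{\it Step 1: overlap.} Put $t=r-2t_1-1-T_0$. Choose $t'$ with
$$|t'-t-(r'-r)|\le0.6\,T_0,\qquad |\bar x'(t')-\bar x(t)|\le C\eps .$$
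Both times exceed $t_0$ when $n$ is large. For $0\le s\le h$, let $\omega_s=\rho_{t+t_1+1+s}$ and $\omega_s'=\rho'_{t'+t_1+1+s}$. Let $\bar\omega$ and $\bar\omega'$ be their averages over $s$.

For a projection $\Pi$, put $A=h^{-1}\int_0^hP_s\Pi\,ds$. Then $\|A\|\le1$ and $\|\cL A\|\le2/h$. By (\ref{late}), $B=\hc A_{t_1}\hc$ has $G(B)\le C/h$. Lemma \ref{loc}(ii) gives $\bar\omega(\Pi)=\rho_t(B_1)+o(1)$, and likewise for $\bar\omega'$. Applying Lemma \ref{smooth}(iv) to both states, with $x=\bar x(t)$, we obtain
\begin{equation}\label{overlap}
|\bar\omega(\Pi)-\bar\omega'(\Pi)|\le(C\eps+o(1))/h\le1/4 .
\end{equation}
Here $C$ and $h$ depend on neither $\eps$ nor $K$, so $\eps$ can be chosen small enough in advance.

\medskip\noindent{\it Step 2: matching.} Fix $i$. Let $A^\alpha$ run over the twelve observables $\sigma_i^a,\ m^a,\ \cL\sigma_i^a,\ \cL m^a$. By locality, $\|A^\alpha\|+\|\cL A^\alpha\|\le C_K$. For $\lambda=(\alpha,u)$ with $0\le u\le5T_0$, write $A^\lambda=P_{t_1+u}A^\alpha$. Integration in $\lambda$ means summation in $\alpha$ and integration in $u$.

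Let $\Sigma$ be the component of $m$ in the direction $F(\omega_0(m))$. By the choice of $h$, the function $s\mapsto\omega_s(\Sigma)$ has derivative at least $c$ on $[0,h]$. Hence
$$\omega_s(A^\lambda)=f_\lambda(\omega_s(\Sigma))$$
for a $C_K$-Lipschitz function $f_\lambda$. Extend $f_\lambda$ to $\mathbb R$ by its endpoint values, and define
$$Z_\lambda=\hc A^\lambda\hc-f_\lambda(\Sigma),\qquad d_\lambda(\omega)=\omega(A^\lambda)-f_\lambda(\omega(\Sigma)).$$
By (\ref{late}), Lemmas \ref{var} and \ref{loc}(ii), and coherence,
\begin{equation}\label{conc}
\|Z_\lambda-d_\lambda(\omega)\|_\omega\le C_Kv\qquad\text{for }\omega=\omega_s\text{ or }\omega_s',\quad 0\le s\le h .
\end{equation}

Since $d_\lambda(\omega_s)=0$, the operator $Q=\int Z_\lambda^2\,d\lambda$ has $\bar\omega(Q)\le C_Kv^2$. Let $\Pi$ be its spectral projection for $[0,4C_Kv^2]$. Markov's inequality gives $\bar\omega(\Pi)\ge3/4$. By (\ref{overlap}), some $\omega'=\omega'_{s'}$ has $\omega'(\Pi)\ge1/2$. With $d_\lambda=d_\lambda(\omega')$,
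$$\tfrac12|d_\lambda|\le|\omega'(\Pi Z_\lambda)|+|\omega'(\Pi(Z_\lambda-d_\lambda))|\le\omega'(\Pi Z_\lambda^2\Pi)^{1/2}+C_Kv,$$
by Cauchy--Schwarz and (\ref{conc}). Squaring and integrating gives $\int d_\lambda^2\,d\lambda\le C_Kv^2$.

By the definition of $f_\lambda$, there is one $s\in[0,h]$ such that $f_\lambda(\omega'(\Sigma))=\omega_s(A^\lambda)$ for all $\lambda$. Thus $d_\lambda=\omega'_{s'}(A^\lambda)-\omega_s(A^\lambda)$. As functions of $u$, the last six of these differences are the derivatives of the first six. The $L^2$ bound therefore gives a uniform bound on the first six. With $\beta=t'+s'-t-s$, this reads
\begin{equation}\label{match}
|x_i(u)-x_i'(u+\beta)|+|\bar x(u)-\bar x'(u+\beta)|\le C_Kv,\qquad r\le u\le r+3T_0 .
\end{equation}

\medskip\noindent{\it Step 3: the shift.} Decrease $c_K$ so that $C_Kv$ is small. By (\ref{match}) at $u=r$ and transversality, $\bar x'$ has a crossing time within $C_Kv$ of $r+\beta$. Since $|r+\beta-r'|\le0.7\,T_0$, that crossing time is $r'$. Hence $|\beta-(r'-r)|\le C_Kv$. As $|\dot x_i'|\le C_K$, (\ref{match}) gives the bound in (\ref{claim}) for the chosen $i$. The constants do not depend on $i$, so the claim is proved.

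\medskip
To finish, fix one reference trajectory. Let $r_0$ be its first crossing time after $3t_1$, and let $T_*$ be the time until its next crossing. Then $T_*=T_0+O(\eps)$, which suffices because $\eps$ may be decreased.

Now take any admissible trajectory and $4t_1\le t\le c_Kn$. Let $r\le t<r^+$ be consecutive crossing times. Apply (\ref{claim}) to $r$ and $r_0$ with $u=T_*$, and average over $i$. Transversality gives $|r^+-r-T_*|\le C_K\sqrt{t/n}$. Next apply (\ref{claim}) to $r$ and $r^+$ on the same trajectory, with $u=t-r$. This gives
$$\max_i|x_i(t+T_*)-x_i(t)|\le C_K\sqrt{t/n}.$$
For a second trajectory, apply (\ref{claim}) with its crossing time $r'$ nearest to $r$, and put $\theta=r'-r$. This proves (iii). \hfill$\square$

\subsection*{Appendix I. Proof of Theorem \ref{opt}}

With $\kappa'=\kappa\min(1,1/J)$, every $\cR_S-\kappa'J_S(\cE_S-1)$ is a Lindblad generator. The Choi matrix of a Lindblad generator is positive semidefinite on the orthogonal complement of the maximally entangled vector. The Choi matrix of $\cE_S$ is a positive multiple of the identity, and that of the identity map is a positive multiple of the projection onto this vector.

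It follows that the Choi matrix of $\cR_S$ is at least $cJ_S$ on the complement, and its norm is at most $CJ_S$. By the Schur complement criterion, $\cR_S+C'J_S$ is completely positive for a constant $C'=C'(q,J,\kappa)$. Hence $\cL=\nu(\Phi-1)$, with $\Phi$ unital and completely positive and $\nu\le CKn$.

Let $N$ be a Poisson variable with mean $\nu t$. Then $P_t=\mathbb E[\Phi^N]$, and differentiating the Poisson weights gives $\frac d{dt}P_t=\mathbb E[(N/t-\nu)\Phi^N]$. Its norm is at most $\mathbb E|N/t-\nu|\le\sqrt{\nu/t}$. Apply this to $\sigma_i^a$. \hfill$\square$

\begin{thebibliography}{99}
\small

\bibitem{WC} C. W. Wu and L. O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 42, 1995.

\bibitem{PL} E. Panteley and A. Lor\'ia, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

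\bibitem{LS} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol. 117, 2020.

\bibitem{Kur} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

\bibitem{MST} L. Mazzarella, A. Sarlette, and F. Ticozzi, ``Consensus for quantum networks: from symmetry to gossip iterations,'' arXiv:1303.4077, 2013.

\bibitem{SDPJ} G. Shi, D. Dong, I. R. Petersen, and K. H. Johansson, ``Reaching a quantum consensus: master equations that generate symmetrization and synchronization,'' arXiv:1403.6387, 2014.

\bibitem{FSP} S. Fu, G. Shi, and I. R. Petersen, ``Forgetting in the synchronization of quantum networks,'' arXiv:1507.03322, 2015.

\bibitem{Wen} Q. Wen, Z. Ren, L. Wang, H. Shim, and G. Shi, ``Blended dynamics and emergence in open quantum networks,'' arXiv:2601.14763, 2026.

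\bibitem{Iem} F. Iemini \emph{et al.}, ``Boundary time crystals,'' \emph{Phys. Rev. Lett.}, vol. 121, 2018.

\bibitem{Sol} P. Solanki \emph{et al.}, ``Quantum synchronization,'' arXiv:2607.19328, 2026.

\bibitem{BBJ} B. Bu\v{c}a, C. Booker, and D. Jaksch, ``Algebraic theory of quantum synchronization and limit cycles under dissipation,'' \emph{SciPost Phys.}, vol. 12, 2022.

\bibitem{CL} F. Carollo and I. Lesanovsky, ``Applicability of mean-field theory for time-dependent open quantum systems with infinite-range interactions,'' \emph{Phys. Rev. Lett.}, vol. 133, 2024.

\bibitem{LP} E. Lu\c{c}on and C. Poquet, ``Periodicity and longtime diffusion for mean field systems in $\mathbb R^d$,'' preprint, 2021.

\bibitem{JK} B. Jahnel and C. K\"ulske, ``A class of nonergodic interacting particle systems with unique invariant measure,'' \emph{Ann. Appl. Probab.}, vol. 24, 2014.

\bibitem{Owen} E. T. Owen, J. Jin, D. Rossini, R. Fazio, and M. J. Hartmann, ``Quantum correlations and limit cycles in the driven-dissipative Heisenberg lattice,'' \emph{New J. Phys.}, vol. 20, 2018.

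\bibitem{DFL} A. De Masi, P. A. Ferrari, and J. L. Lebowitz, ``Reaction-diffusion equations for interacting particle systems,'' \emph{J. Stat. Phys.}, vol. 44, 1986.

\bibitem{DN} R. Durrett and C. Neuhauser, ``Particle systems and reaction-diffusion equations,'' \emph{Ann. Probab.}, vol. 22, 1994.

\bibitem{BE} D. Bakry and M. \'Emery, ``Diffusions hypercontractives,'' in \emph{S\'eminaire de Probabilit\'es XIX}. Springer, 1985.

\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, ``Nonlinear diffusion limit for a system with nearest neighbor interactions,'' \emph{Comm. Math. Phys.}, vol. 118, 1988.

\bibitem{AK} G. Alon and G. Kozma, ``Comparing with octopi,'' arXiv:1811.10537, 2018.

\bibitem{LY} A. Lasota and J. A. Yorke, ``On the existence of invariant measures for piecewise monotonic transformations,'' \emph{Trans. Amer. Math. Soc.}, vol. 186, 1973.

\bibitem{CLR} P. Caputo, T. M. Liggett, and T. Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol. 23, 2010.

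\bibitem{Guck} J. Guckenheimer, ``Isochrons and phaseless sets,'' \emph{J. Math. Biol.}, vol. 1, 1975.

\bibitem{Pau} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem{SIC} J. M. Renes, R. Blume-Kohout, A. J. Scott, and C. M. Caves, ``Symmetric informationally complete quantum measurements,'' \emph{J. Math. Phys.}, vol. 45, 2004.

\bibitem{YZ} Z.-H. Yang and D.-B. Zhang, ``Local dephasing sustains continuous time crystals in a spin-1/2 ensemble,'' arXiv:2610.31230, 2026.

\bibitem{DKSW} S. Das, S. Khatri, G. Siopsis, and M. M. Wilde, ``Fundamental limits on quantum dynamics based on entropy change,'' \emph{J. Math. Phys.}, vol. 59, 2018.

\end{thebibliography}

\end{document}
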